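# Skew-Symmetry Locking of Tanh Inertia and Coriolis Networks in Lyapunov-Based Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A physics-informed controller for an Euler-Lagrange system can estimate the inertia and centripetal-Coriolis matrices with separate deep neural networks (DNNs) and penalize violations of their skew-symmetry relation. This paper asks whether the two networks are able to satisfy that relation. Tanh networks of any depth and width can do so only trivially. If the relation holds in a fixed direction on some time interval of a sum of sinusoids, then the inertia estimate in that direction is constant along the trajectory.

For such references, and under explicit gain conditions, the switching term in the prediction error of Hart, Makumi, Kamalapurkar and Dixon is shown to act as a dead zone. With a large switching gain, the penalty never acts. With zero switching gain, the all-layer update law erases the configuration dependence of the inertia estimate in the penalized direction along the reference.

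For one hidden layer, with $p$ inertia neurons having nonparallel weights and $N$ Coriolis neurons with weight norm at most $W$, the least violation on a ball has exact order $W^{-\lfloor N/p\rfloor}$ if $N\ge2p$. It is bounded away from zero otherwise. Finally, a smooth nonanalytic sigmoid admits exactly skew-symmetric models of any accuracy on a ball, and such models are stable under output-layer adaptation.

## 1 Introduction

Lyapunov-based update laws allow every layer of a DNN to adapt during closed-loop operation [2]. For Euler-Lagrange systems, the architecture in [3] assigns one DNN to each unknown term of the dynamics. Hart, Makumi, Kamalapurkar and Dixon [1] couple two of these networks through the skew symmetry of $\dot M-2C$. They test the relation with a fixed vector $\xi$, filter the violation into a prediction error, and prove that the tracking and prediction errors vanish asymptotically. Their filter contains a switching term, so its convergence does not show that the networks become skew-symmetric. Models that compute the Coriolis term by differentiating the inertia network, such as [4], are consistent by construction. For separate networks, it appears not to have been asked which consistent pairs exist, or what the penalty does when it pursues one.

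A similar question is familiar for finite elements, where an exact constraint between incompatible approximation spaces can leave only trivial solutions. This is called *locking* [5]. Here the constraint requires the derivative of one network to be the output of another.

Relations among tanh networks have been studied through their complex poles. Fefferman [6] proved identifiability of generic deep networks, and Vlačić and Bölcskei [7] removed the genericity conditions. Grohs and Trödler [8] characterize when the differential of the realization map has full rank. For one hidden layer, Bioli et al. [9] prove independence of neurons and their derivatives with polynomial coefficients. Zhang [10] treats deep neurons with generic analytic activations. These results concern functions on the full input space, whereas an adaptive controller tests its networks along a single curve. Derivatives of the activation are also known to be limits of networks with diverging weights [11], [12]. In [12], an error inversely proportional to the weights is obtained for one sequence of networks, and the general growth rate is raised as a question.

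This paper makes four contributions.

1. Deep tanh neurons and all their time derivatives are linearly independent along every exponential-polynomial input, apart from constant neurons and repetitions up to sign (Theorem 1). No genericity is assumed. Skew symmetry therefore locks. As a special case, the derivative of a nonconstant tanh network of one variable is never a tanh network.
2. For one hidden layer and nonparallel inertia neurons, the cost of approximate skew symmetry is determined up to constants (Theorem 2).
3. For sums of sinusoids, scalar adaptation gains and the gain conditions (10)–(11), the effect of the law in [1] on the networks themselves is bounded (Theorem 3). Without switching in the filter, the law forgets the variation of the probed inertia from every initialization.
4. The Fabius activation meets the activation assumption of [1] and does not lock (Theorem 4). The closed-loop part of this result adapts only the output layers.

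## 2 Problem Formulation

### 2.1 Notation and Preliminaries

Vectors carry the Euclidean norm and matrices the spectral norm. The oscillation of a function is $\operatorname{osc}g\triangleq\sup g-\inf g$. The letter $c$ denotes positive constants that may change between lines. An *exponential polynomial* is a real-valued finite complex linear combination of functions $t^k\exp(\lambda t)$, $\lambda\in\mathbb C$. It is a *multisine* if every $k$ is zero and every $\lambda$ is imaginary or zero. Both terms apply componentwise to vectors.

**Lemma 1** (Ax [13]). *If $a_1,\dots,a_N\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(t,a_1,\dots,a_N,\exp a_1,\dots,\exp a_N)$ has transcendence degree at least $N$ over $\mathbb C(t)$.*

**Lemma 2** (Łojasiewicz; see [14, Thm. 6.4]). *Let $f,g$ be continuous subanalytic functions on a compact subanalytic set. If $g$ vanishes wherever $f$ does, then $|g|\le c|f|^\beta$ for some $c,\beta>0$.*

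### 2.2 Deep Neural Network Model

A network with activation $\sigma$ is a finite sequence of neurons $\sigma(u_1),\sigma(u_2),\dots$, where each $u_j$ is a real affine combination of the inputs and the earlier neurons. Its outputs are affine combinations of the neurons. This includes fully connected DNNs.

Four networks $\hat M(q)$, $\hat C(q,v)$, $\hat G(q)$ and $\hat F(v)$ are indexed by $i\in\{M,C,G,F\}$. The adapted weights of network $i$ form a vector $\theta_i$ in the ball $\Theta_i\triangleq\{\|\theta_i\|\le\bar\theta_i\}$. This vector always contains the output weights and biases $w_i$. Each hidden weight may be adapted or frozen. Let $\theta\in\Theta\triangleq\prod_i\Theta_i$ collect the adapted weights.

### 2.3 Model Dynamics and Skew-Symmetry Defect

Consider
$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F(\dot q)=\tau,\qquad q\in\mathbb R^n,\tag{1}$$
where $M$ is continuously differentiable and $C,G,F$ are continuous. Write $\dot M(q,v)\triangleq\sum_kv_k\,\partial M/\partial q_k$, and likewise for $\hat M$ with its weights held fixed.

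**Property 1.** $M$ is symmetric, and $\underline mI\le M\le\overline mI$ for constants $\underline m,\overline m>0$.

**Property 2.** $\dot M-2C$ is skew-symmetric.

For a constant probe $\xi\ne0$, let $m\triangleq\xi^\top M\xi$, $\hat m\triangleq\xi^\top\hat M\xi$ and $\hat c\triangleq\xi^\top\hat C\xi$. The *defect* of the networks is
$$d(q,v,\theta)\triangleq\nabla_q\hat m^\top v-2\hat c .\tag{2}$$
The desired trajectory $q_d$ is a multisine. Along it, the defect and the learned variation of the inertia are measured by
$$\Delta(\theta)\triangleq\sup_{s\in\mathbb R}|d(q_d(s),\dot q_d(s),\theta)|,\qquad\Omega(\theta)\triangleq\operatorname*{osc}_{s\in\mathbb R}\hat m(q_d(s),\theta).$$

### 2.4 Controller and Adaptation Laws

Let $e\triangleq q-q_d$, $\dot q_r\triangleq\dot q_d-\alpha e$ and $r\triangleq\dot q-\dot q_r$. Let $f\triangleq M\ddot q_r+C\dot q_r+G+F$, and let $\hat f$ be the same expression formed from the networks with weights $\hat\theta(t)$. The design in [1] can be written as
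$$\tau=\hat f-k_1r-e-\big(k_2+k_3\|\dot q_r\|+k_4\|\ddot q_r\|\big)\operatorname{sgn}(r),\tag{3}$$
$$\dot{\widetilde E}=-d-\gamma\widetilde E-\big(\kappa_0+\kappa_1\|\dot q\|\big)\operatorname{sgn}(\widetilde E),\tag{4}$$
$$\dot{\hat\theta}_i=\operatorname{proj}\Big(\Gamma_i\big[\widetilde E\,\psi_i-(\partial\hat f/\partial\theta_i)^\top r\big]\Big).\tag{5}$$
Here
$$\psi_M\triangleq\nabla_{\theta_M}d+H\dot{\hat\theta}_M,\qquad\psi_C\triangleq\nabla_{\theta_C}d,\qquad\psi_G\triangleq0,\qquad\psi_F\triangleq0,$$
where $H\triangleq\nabla^2_{\theta_M}\hat m$. The Hessian term comes from the total time derivative of the Jacobian in [1]. An implementation that omits it is covered by setting $H=0$.

The gains $\alpha,k_1,\dots,k_4,\gamma$ are positive. The gains $\Gamma_i$ are positive scalars, as in the simulation in [1]. Up to a positive factor depending on $\xi$, the gains $\gamma,\kappa_0,\kappa_1$ are $\gamma_1,\gamma_2+\gamma_3,\gamma_4$ of [1]. They are positive there, while $\kappa_0,\kappa_1\ge0$ is allowed here. The filter starts at $\widetilde E(0)=0$, the weights start in $\Theta$, and solutions are understood in the sense of Filippov.

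The projection is the standard one,
$$\operatorname{proj}(y)\triangleq y-\chi(\hat\theta_i)\max\{0,\hat\theta_i^\top y\}\,\hat\theta_i/\|\hat\theta_i\|^2 .$$
The Lipschitz function $\chi$ takes values in $[0,1]$, equals one on $\partial\Theta_i$, and vanishes on a smaller concentric ball $\Theta_i^0$. Thus $\Theta_i$ is invariant, $\operatorname{proj}$ is 1-Lipschitz in $y$, and $\operatorname{proj}(0)=0$. Moreover, $\operatorname{proj}(y)=y-\lambda\hat\theta_i$ for some $\lambda\ge0$.

## 3 Locking of the Skew-Symmetry Relation

### 3.1 Exact Skew Symmetry

The next proof isolates a pole belonging to only one neuron, an idea used in [6]–[9]. Here the pole is an irreducible polynomial in a differential field, as in Liouville's theory of integration in finite terms [15]. This removes the need to locate complex singularities of a deep network along a curve.

**Theorem 1.** *Let the input of a tanh network be an exponential polynomial of $t$. Let $h_j=\tanh u_j$ be any of its neurons such that the functions $u_j(t)$ are nonconstant and $u_j\not\equiv\pm u_{j'}$ for $j\ne j'$. Suppose that a finite sum satisfies*
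$$g_0+\sum_j\sum_{l\ge0}g_{j,l}\,\frac{d^lh_j}{dt^l}=0\tag{6}$$
*on an open interval, where the coefficients are multisines. Then all the coefficients are identically zero.*

**Proof.** Every function involved is analytic on $\mathbb R$, so (6) holds on $\mathbb R$. The argument takes place in the fraction field of the complex-valued analytic functions on $\mathbb R$.

*Step 1: a tower of fields.* Form a finite list in the following order:

- the functions $\mathrm i\omega t$, for the imaginary parts $\omega$ of the exponents in the input and the coefficients;
- the functions $\lambda t$, for the real parts $\lambda$ of these exponents;
- the functions $2u$, for all neurons $\tanh u$ in the order of the network.

Keep an entry if, modulo constants, it is not a rational combination of earlier entries. Divide the kept entries by a common positive integer to obtain $a_1,\dots,a_N$. Choose this integer so that every entry is a constant plus an integer combination of the $a_j$ arising from that entry or earlier ones. Put $y_j\triangleq\exp a_j$ and $\mathbb K_j\triangleq\mathbb C(t,y_1,\dots,y_j)$.

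Each $a_j$ lies in $\mathbb K_{j-1}$. Indeed, it is either a multiple of $t$ or an affine combination of inputs and earlier neurons, and these are rational in $t$ and the exponentials of earlier entries. By induction, every $\mathbb K_j$ is closed under differentiation. Lemma 1, applied to $a_j-a_j(0)$, shows that $y_1,\dots,y_N$ are algebraically independent over $\mathbb C(t)$.

The *level* of a nonconstant neuron $\tanh u$ is the largest index $j$ for which $a_j$ occurs in the expansion of $2u$. If $a_1,\dots,a_s$ come from the imaginary entries, then all coefficients in (6) lie in $\mathbb K_s$. Every level exceeds $s$, because a real nonconstant function is not of the form $\text{const}+\mathrm i\omega t$.

Suppose that some $g_{j,l}$ is nonzero, and retain only the neurons having a nonzero coefficient. Let $J$ be their largest level, and put $\mathbb L\triangleq\mathbb K_{J-1}$ and $y\triangleq y_J$. The coefficients lie in $\mathbb L$, as do the neurons of lower level and their derivatives. A neuron of level $J$ has $u_j\in\mathbb L$. After a possible change of sign,
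$$\exp(2u_j)=b_jy^{\nu_j},\qquad h_j=1-\frac2{P_j},\qquad P_j\triangleq1+b_jy^{\nu_j}\in\mathbb L[y],$$
with $b_j\in\mathbb L\setminus\{0\}$ and an integer $\nu_j\ge1$. Number these neurons so that $\nu_1$ is largest.

*Step 2: a factor of $P_1$ that divides no other $P_j$.* Let $S$ be the set of level-$J$ indices for which $P_j$ and $P_1$ share a root in an algebraic closure of $\mathbb L$. For $j\in S$, eliminating the root gives $b_1^{\nu_j}=\pm b_j^{\nu_1}$. Hence $\exp(2\nu_ju_1)=\pm\exp(2\nu_1u_j)$. Since $u_1$ and $u_j$ are real, $u_j=(\nu_j/\nu_1)u_1$. The neurons are distinct, so $\nu_j<\nu_1$ for $j\in S\setminus\{1\}$.

Let $\nu_0\triangleq\gcd\{\nu_j:j\in S\}$. By Bézout's identity, $z\triangleq\exp(2\nu_0u_1/\nu_1)$ is a product of integer powers of the $\exp(2u_j)$, $j\in S$. Thus $z=by^{\nu_0}$ with $b\in\mathbb L\setminus\{0\}$, and $P_j=1+z^{\nu_j/\nu_0}$ for $j\in S$. Let $\mathfrak p$ be an irreducible factor of $z-\exp(\mathrm i\pi\nu_0/\nu_1)$ in $\mathbb L[y]$. Then
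$$P_j\equiv1+\exp(\mathrm i\pi\nu_j/\nu_1)\pmod{\mathfrak p},\qquad j\in S,$$
which vanishes only for $j=1$. For $j\notin S$, the polynomials $P_j$ and $P_1$ are coprime. Therefore $\mathfrak p$ divides $P_1$ and no other $P_j$.

*Step 3: pole orders.* Differentiation preserves $\mathbb L[y]$, since $\dot y=\dot a_Jy$. Hence $d^lh_j/dt^l=Q_{j,l}/P_j^{l+1}$ with $Q_{j,l}\in\mathbb L[y]$, and only the terms with $j=1$ can have a pole at $\mathfrak p$. We have
$$Q_{1,0}=P_1-2,\qquad Q_{1,l+1}=\dot Q_{1,l}P_1-(l+1)Q_{1,l}\dot P_1,\qquad\dot P_1=2\dot u_1(P_1-1).$$
It follows that $Q_{1,l}\equiv-2\,l!\,(2\dot u_1)^l\pmod{P_1}$, and the right-hand side is a nonzero element of $\mathbb L$. The pole order of $d^lh_1/dt^l$ at $\mathfrak p$ is therefore positive and strictly increasing in $l$. The term with the largest $l$ such that $g_{1,l}\ne0$ has a pole that no other term of (6) can cancel. This contradiction shows that every $g_{j,l}$ vanishes, and then so does $g_0$. ∎

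**Corollary 1** (Locking). *Let $\hat M,\hat C$ be tanh networks with fixed weights, let $q(t)$ be an exponential polynomial, and let $\xi(t)$ be a multisine. If $\xi^\top(\dot{\hat M}-2\hat C)\xi=0$ along $q$ on an open interval, then*
$$\xi^\top\dot{\hat M}\xi\equiv0\qquad\text{and}\qquad\xi^\top\hat C\xi\equiv0$$
*along $q$ on all of $\mathbb R$. For constant $\xi$, the function $\hat m(q(t))$ is therefore constant. If $q$ is a multisine, the same conclusions hold for $\hat C=\sum_k\dot q_k\hat C_k(q)$ with tanh networks $\hat C_k$.*

**Proof.** Regard the networks as one network with input $(q,\dot q)$. Absorb the neurons that are constant in $t$, and merge those that agree up to sign. Then $\hat M=A_0+\sum_jA_jh_j$ and $\hat C=B_0+\sum_jB_jh_j$, with constant $A_j$ and multisine $B_j$. The hypothesis reads
$$\sum_j(\xi^\top A_j\xi)\dot h_j-2\xi^\top B_0\xi-2\sum_j(\xi^\top B_j\xi)h_j=0 .$$
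By Theorem 1, every coefficient vanishes. ∎

Thus locking is not removed by making the Coriolis model linear in velocity or by using the power probe $\xi=\dot q_d$. Taking $q(t)=t$ shows that the derivative of a nonconstant univariate tanh network is not a tanh network of any depth.

**Corollary 2.** *For tanh networks there are $c_*,\beta>0$, depending only on the architecture, the frozen weights, $\Theta$, $\xi$ and $q_d$, such that*
$$\Omega(\theta)\le c_*\Delta(\theta)^\beta\qquad\text{for all }\theta\in\Theta.\tag{7}$$

**Proof.** Let $\omega_1,\omega_2,\dots$ be the finitely many frequencies of $q_d$. The closure of the curve $s\mapsto(\exp(\mathrm i\omega_js))_j$ is a torus, on which $q_d$ and $\dot q_d$ extend to analytic functions. Hence $\Delta$ and $\Omega$ are maxima of analytic families over compact analytic manifolds, so they are continuous and subanalytic. By Corollary 1, $\Delta=0$ implies $\Omega=0$. Lemma 2 applies. ∎

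**Remark 1.** Some condition on the trajectory is necessary. For $n=1$, the pair $\hat M=2+\tanh q$, $\hat C=1$ is consistent along solutions of $\dot q=2\cosh^2q$. If $d$ instead vanishes on an open set of $(q,v)$, every bounded analytic activation locks, by an elementary argument like that in [11]. The identity extends to $\mathbb R^{2n}$, where $\hat c$ is bounded and $\nabla_q\hat m^\top v$ is linear in $v$, so $\nabla_q\hat m=0$.

### 3.2 Approximate Skew Symmetry

A small defect can be obtained with large Coriolis weights. To quantify this, fix
$$\hat m(q)=a_0+\sum_{i=1}^pa_i\tanh(\ell_i^\top q+b_i),$$
where $p\ge1$, $a_1,\dots,a_p\ne0$, and the vectors $\ell_i$ are nonzero and pairwise nonparallel. Fix a closed ball $\mathcal X\subset\mathbb R^{2n}$ with nonempty interior. Let $\delta(W)$ be the minimum of $\max_{\mathcal X}|d|$ over scalar tanh networks $\hat c(q,v)$ with one hidden layer of $N$ neurons and a weight vector of norm at most $W$.

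**Theorem 2.** *Let $k\triangleq\lfloor N/p\rfloor$. If $k\ge2$, there are $c_1,c_2>0$ such that*
$$c_1W^{-k}\le\delta(W)\le c_2W^{-k}$$
*for all large $W$. If $k\le1$, then $\inf_W\delta(W)>0$.*

**Proof.** *Upper bound.* We use a difference formula of boosted order [16]. For $k\ge2$, choose distinct nonzero reals $z_1,\dots,z_k$ with $\sum_l1/z_l=0$. Choose $\lambda_l$ such that $\sum_l\lambda_lP(z_l)=P'(0)$ for all polynomials $P$ of degree below $k$. Both sides vanish for $P=\prod_l(z-z_l)$, so the formula also holds in degree $k$. For $0<h\le1$, set
$$2\hat c=\frac1h\sum_{i=1}^p\sum_{l=1}^ka_i\lambda_l\tanh\big(\ell_i^\top(q+hz_lv)+b_i\big).$$
This network has $kp\le N$ neurons and weight norm $O(1/h)$. Taylor's theorem gives $\max_{\mathcal X}|d|=O(h^k)$.

*Lower bound.* We remove neurons by directional derivatives, a standard device for ridge functions [17]. With $x=(q,v)$, write
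$$d=\sum_iT_i-c_0-\sum_jc_jg_j,\qquad T_i\triangleq a_i(\ell_i^\top v)\tanh'(\ell_i^\top q+b_i).$$
Each $g_j$ is a function of $\omega_j^\top x$ for a unit vector $\omega_j$, with $|g_j|\le1$. Also $\sum_{j\ge1}|c_j|\le2\sqrt NW$. All constants below are independent of $\hat c$.

Let $\nu_i\triangleq(\ell_i,0)/\|\ell_i\|$, and measure the distance between lines through the origin by the sine of their angle. Choose $s_0\in(0,\frac12]$ such that the lines $\mathbb R\nu_i$ are at least $2s_0$ apart. Each $\mathbb R\omega_j$ is closer than $s_0$ to at most one of them. Hence some $i$ has at most $k$ such indices $j$. Fix this $i$. Put $\nu\triangleq\nu_i$ and $\mu\triangleq(0,\ell_i)/\|\ell_i\|$, and let $s_j$ be the distance between $\mathbb R\nu$ and $\mathbb R\omega_j$.

Let $0<\epsilon\le s_0$. For each $j$ with $s_j\ge\epsilon$, form
$$\eta=\big(\nu-(\nu^\top\omega_j)\omega_j\big)/s_j^2 .$$
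Then $\eta^\top\nu=1$, $\|\eta\|=1/s_j$ and $\partial_\eta g_j=0$. For each $i'\ne i$, form the analogous vector with $\nu_{i'}$ in place of $\omega_j$. It has no velocity component, so $\partial_\eta T_{i'}=0$. This gives $R\le N+p-1$ vectors. All have norm at most $1/\epsilon$, and at most $k$ have norm above $1/s_0$.

The operator $\mathcal P\triangleq\partial_\mu\prod_\eta\partial_\eta$ satisfies
$$\mathcal PT_i=a_i\|\ell_i\|^{R+1}\tanh^{(R+1)}(\ell_i^\top q+b_i).$$
This function depends only on $(i,R)$ and is not identically zero on $\mathcal X$. Thus there is a smooth $\varphi$, supported inside $\mathcal X$ and taken from a fixed finite family, with $\int\varphi\,\mathcal PT_i=1$.

The only other terms of $d$ not annihilated by $\mathcal P$ are the $g_j$ with $s_j<\epsilon$. For these,
$$\mathcal Pg_j=(\mu^\top\omega_j)\prod_\eta(\eta^\top\omega_j)\;\partial_{\omega_j}^{R+1}g_j,\qquad|\mu^\top\omega_j|\le\epsilon,\qquad|\eta^\top\omega_j|\le1+s_j/\epsilon\le2 .$$
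Integration by parts gives $|\int\varphi\,\mathcal Pg_j|\le c\epsilon$ and $|\int\varphi\,\mathcal Pd|\le c\epsilon^{-k}\max_{\mathcal X}|d|$. Therefore
$$1\le c\,\epsilon W+c\,\epsilon^{-k}\max_{\mathcal X}|d|.\tag{8}$$
The choice $\epsilon=1/(2cW)$ proves the lower bound.

Now let $k\le1$, and take $\epsilon$ to be a small fixed constant. If no $j$ has $s_j<\epsilon$, the term $c\epsilon W$ is absent from (8), and the claim follows. Otherwise exactly one $j$ does, and every $\eta$ has norm at most $1/s_0$. Replace $\mu$ by $\mu-(\mu^\top\omega_j)\omega_j$. The new operator annihilates every term of $d$ except $T_i$, and $\int\varphi\,\mathcal PT_i\ge1-c\epsilon\ge\frac12$. Hence $\frac12\le c\max_{\mathcal X}|d|$. ∎

In particular, if the two shallow networks have the same width, no increase of the Coriolis weight bound drives the defect of such an $\hat m$ to zero.

**Remark 2.** The exponent in (7) deteriorates with width. Consider one hidden layer with all weights adapted, $N\ge2$ and nonconstant $q_d$. Take $p=1$, $b_1=0$ and a small $\ell_1$ with $\ell_1^\top q_d$ nonconstant. Multiplying the pair in the upper bound by a small multiple of $h$ gives admissible weights with $\Omega\asymp h$ and $\Delta=O(h^{N+1})$. Hence $\beta\le1/(N+1)$.

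## 4 Stability Analysis

Let $V_0\triangleq\frac12e^\top e+\frac12r^\top Mr$ and fix $\rho>0$. From now on, $\mathcal X$ is a closed ball containing every $(q,\dot q)$ for which $V_0\le\rho+1$ at some time. Since $M\dot r=\tau-f-Cr$, Property 2 and (3) yield
$$\dot V_0\le-\alpha\|e\|^2-k_1\|r\|^2+r^\top(\hat f-f)-\big(k_2+k_3\|\dot q_r\|+k_4\|\ddot q_r\|\big)\|r\|\tag{9}$$
almost everywhere. Define $\bar\kappa\triangleq\kappa_0+\kappa_1\sup_s\|\dot q_d(s)\|$. The next lemma shows that the switching term in (4) acts as a dead zone of this size.

**Lemma 3.** *Let the activation be smooth, and consider a solution that remains in $\mathcal X\times\Theta$. Suppose that $t_k\to\infty$ and that $e,r,\widetilde E,\dot{\hat\theta}$ tend to zero uniformly on $[t_k-T,t_k+T]$ for every $T$. Then $\limsup_k\Delta(\hat\theta(t_k))\le\bar\kappa$.*

**Proof.** Pass to a subsequence that attains the limit superior, and along which $\hat\theta(t_k)\to\theta^\infty$ and $\exp(\mathrm i\omega t_k)$ converges for every frequency $\omega$ of $q_d$. Then $(q_d,\dot q_d)(t_k+\cdot)$ converges uniformly on $\mathbb R$ to a multisine $x^\infty$. Integrating (4) over $[t_k+s_1,t_k+s_2]$ and letting $k\to\infty$ gives
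$$\Big|\int_{s_1}^{s_2}d(x^\infty(s),\theta^\infty)\,ds\Big|\le\bar\kappa(s_2-s_1).$$
Thus $|d(x^\infty(s),\theta^\infty)|\le\bar\kappa$ for all $s$. Uniform convergence also gives $x^\infty(s-t_k)\to(q_d(s),\dot q_d(s))$, so $\Delta(\theta^\infty)\le\bar\kappa$. Continuity of $\Delta$ completes the proof. ∎

### 4.1 Tanh Networks

Let $B$ bound $|d|$ and $\|\nabla_\theta d\|$, and let $B_H$ bound $\|H\|$, on $\mathcal X\times\Theta$. With maxima over the same set, the gain conditions are
$$k_2\ge\max\|\hat G+\hat F-G-F\|,\qquad k_3\ge\max\|\hat C-C\|,\qquad k_4\ge\max\|\hat M-M\|,\tag{10}$$
$$\gamma>2\Gamma_MBB_H\max\{1,\bar\theta_M\}.\tag{11}$$
Condition (11) reduces to $\gamma>0$ if the hidden layers are frozen or the Hessian term is omitted.

**Theorem 3.** *Consider (1) and (3)–(5) with tanh networks of any size and a multisine $q_d$. Assume (10), (11) and $V_0(0)\le\rho$. For every $\kappa_0,\kappa_1\ge0$ and $\hat\theta(0)\in\Theta$, every maximal solution is defined on $[0,\infty)$. The errors $e,r$ converge to zero exponentially, $\widetilde E\to0$, and*
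$$\limsup_{t\to\infty}\Delta(\hat\theta(t))\le\bar\kappa,\qquad\limsup_{t\to\infty}\Omega(\hat\theta(t))\le c_*\bar\kappa^\beta.\tag{12}$$
*Moreover, the following hold.*

*(a) If $\kappa_0\ge B$, then $\widetilde E\equiv0$, so the skew-symmetry terms in (5) vanish at all times.*

*(b) If $\kappa_0=\kappa_1=0$, then $\Omega(\hat\theta(t))\to0$, the estimate $\hat c(\cdot,\hat\theta(t))$ tends to zero uniformly along $(q_d,\dot q_d)$, and*
$$\liminf_{t\to\infty}\ \sup_s\big|\hat m(q_d(s),\hat\theta(t))-m(q_d(s))\big|\ge\tfrac12\operatorname*{osc}_sm(q_d(s)).\tag{13}$$

The right-hand side of (13) is the error of the best constant model. The bound applies however accurate the initial weights are.

**Proof.** While the state is in $\mathcal X$, (9) and (10) give $\dot V_0\le-\alpha\|e\|^2-k_1\|r\|^2$. Hence $V_0\le\rho$, the state remains in $\mathcal X$, and $e,r$ decay exponentially. From (4),
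$$\tfrac{d}{dt}\tfrac12\widetilde E^2\le(B-\kappa_0)|\widetilde E|-\gamma\widetilde E^2 .$$
This proves (a) and gives $|\widetilde E|\le B/\gamma$ in general.

By (11), $\Gamma_MB_H|\widetilde E|<\frac12$. The implicit equation (5) for $\dot{\hat\theta}_M$ is therefore a contraction. Its unique solution depends continuously on the state and time, and
$$\|\dot{\hat\theta}_M\|\le2\Gamma_MB|\widetilde E|+c\|r\|,\qquad\|\dot{\hat\theta}\|\le c\big(|\widetilde E|+\|r\|\big).\tag{14}$$
Filippov solutions thus exist locally. They remain in a compact set and extend to $[0,\infty)$.

Consider the candidate Lyapunov function
$$U\triangleq\tfrac12\widetilde E^2+\frac{\|w_M\|^2}{2\Gamma_M}+\frac{\|w_C\|^2}{2\Gamma_C},$$
evaluated at the current output weights. It involves no ideal weights and no hidden weights. The defect is linear in $(w_M,w_C)$, so
$$w_M^\top\nabla_{w_M}d+w_C^\top\nabla_{w_C}d=d$$
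for all values of the hidden weights. This identity cancels the term $-\widetilde Ed$ arising from (4). The projection contributes terms $-\lambda\|w_i\|^2/\Gamma_i\le0$, and the switching term is also nonpositive. Using (14),
$$\dot U\le-\gamma\widetilde E^2+\bar\theta_MB_H|\widetilde E|\,\|\dot{\hat\theta}_M\|+c\|r\|\le-\big(\gamma-2\Gamma_M\bar\theta_MBB_H\big)\widetilde E^2+c\|r\|\tag{15}$$
almost everywhere.

Since $r\in\mathcal L_1$, (11) and (15) imply $\widetilde E\in\mathcal L_2$. The function $\widetilde E$ is Lipschitz, so $\widetilde E\to0$, and (14) gives $\dot{\hat\theta}\to0$. Lemma 3 and Corollary 2 now yield (12).

If $\bar\kappa=0$, every limit point of $\hat\theta(t)$ has $\Delta=0$. By Corollary 1, it has $\hat c\equiv0$ along $(q_d,\dot q_d)$. Compactness of $\Theta$ gives the stated convergence of $\hat c$. Finally, $\sup_s|\hat m-m|\ge\frac12(\operatorname{osc}_sm-\Omega)$, which proves (13). ∎

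**Remark 3.** The prediction error converges for every switching gain, including gains for which the penalty never acts. Its convergence alone therefore gives no evidence that the networks are consistent. By (12), any limit of the weights that retains a variation $\Omega_0$ requires a dead zone $\bar\kappa\ge(\Omega_0/c_*)^{1/\beta}$.

**Remark 4.** Condition (10) is used only to confine the state and to make $e,r$ decay with $r\in\mathcal L_1$. Suppose instead that (11) holds and that a solution stays in $\mathcal X$ with $e,r\to0$, the type of conclusion obtained in [1]. Then (15) shows that the time average of $\widetilde E^2$ tends to zero. Consequently, $\int_0^\infty\exp(-|t-s|)\widetilde E(s)^2ds\to0$ as $t\to\infty$ outside a set of density zero. Since $\widetilde E$ is Lipschitz, Lemma 3 applies outside that set. Thus (12) and (b) hold there as well.

### 4.2 An Activation That Does Not Lock

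By Remark 1, a bounded activation that avoids locking on $\mathcal X$ cannot be analytic. Let $\sigma$ be the Fabius function [18], the distribution function of $\sum_{k\ge1}2^{-k}X_k$ for independent $X_k$ uniform on $[0,1]$. It equals zero on $(-\infty,0]$ and one on $[1,\infty)$, and $\sigma(1-x)=1-\sigma(x)$. Conditioning on $X_1$ gives $\sigma(x)=\int_{2x-1}^{2x}\sigma(s)\,ds$, so
$$\sigma'(x)=2\sigma(2x)-2\sigma(2x-1).\tag{16}$$
Thus $\sigma$ is smooth with bounded derivatives of every order, and it satisfies Assumption 1 of [1].

Its translates reproduce polynomials, as is known from Rvachev's theory of atomic functions [19]. Only two identities are needed:
$$\begin{aligned}I(x)&\triangleq\sigma(\tfrac14+x)+\sigma(\tfrac34+x)=1+2x,&&|x|\le\tfrac14,\\Q(x)&\triangleq\sigma(\tfrac18+x)+\sigma(\tfrac38+x)=Q(0)+2x+4x^2,&&|x|\le\tfrac18.\end{aligned}$$
Indeed, $I(0)=1$, and (16) gives $I'=2$ and $Q'(x)=2I(2x)$ on these intervals. It follows that
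$$16xy=Q(x+y)-Q(x-y)-2I(y)+2,\qquad|x|,|y|\le\tfrac1{16}.\tag{17}$$
After rescaling, two neurons copy any bounded quantity exactly, and six neurons multiply two bounded quantities exactly.

**Theorem 4.** *Let all networks use the Fabius activation.*

*(a) For every fully connected $\hat M$ with $L$ hidden layers of width at most $N$, where $N\ge n$, some fully connected network with $L+1$ hidden layers of width at most $9N$ equals $\frac12\dot{\hat M}$ on $\mathcal X$.*

*(b) For every $\varepsilon>0$, there are networks with at most two hidden layers that approximate $M,C,G,F$ within $\varepsilon$ on $\mathcal X$, such that $\dot{\hat M}-2\hat C$ is exactly skew-symmetric on $\mathcal X$.*

*(c) Freeze the hidden layers of the networks in (b). Denote their output weights by $\theta^*$, and assume $\theta_i^*\in\Theta_i^0$. Apply (3)–(5) with a multisine $q_d$, $\kappa_0=\kappa_1=0$, $k_2\ge2\varepsilon$ and $k_3,k_4\ge\varepsilon$. Let*
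$$V\triangleq V_0+\tfrac12\widetilde E^2+\sum_i\frac{\|\theta_i^*-\hat\theta_i\|^2}{2\Gamma_i}.$$
*If $V(0)\le\rho$, then $e$, $r$, $\widetilde E$ and $\Delta(\hat\theta(t))$ tend to zero, and*
$$\max_{\mathcal X}\|\hat M(\cdot,\hat\theta(t))-M\|\le\varepsilon+c\sqrt{V(0)}\qquad\text{for all }t\ge0,$$
*where $c$ depends only on the inertia network and $\Gamma_M$.*

**Proof.** (a) Write the hidden layers of $\hat M$ as $h^l=\sigma(u^l)$, with $u^l=A^lh^{l-1}+b^l$ and $h^0=q$. The chain rule gives
$$\dot h^0=v,\qquad\dot h^l=\sigma'(u^l)\odot A^l\dot h^{l-1},$$
where $\odot$ is the componentwise product. We construct layer $l\le L$ of the new network so that $h^l$, $\sigma'(u^l)$ and $\dot h^{l-1}$ are affine functions of its neurons on $\mathcal X$.

By (16), the neurons $\sigma(u^l)$, $\sigma(2u^l)$ and $\sigma(2u^l-1)$ supply the first two quantities. There are at most $3N$ of them. In layer one, $2n$ further neurons copy $v$. In layer $l+1$, at most $6N$ neurons compute $\dot h^l$ from layer $l$ by (17). Layer $L+1$ computes only $\dot h^L$, of which $\frac12\dot{\hat M}$ is a linear function.

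(b) Networks with one hidden layer and a nonpolynomial $C^1$ activation approximate $C^1$ functions together with their first derivatives, uniformly on compact sets [20, Thm. 4.1]. They therefore also approximate continuous functions. Choose such a network $\hat M$, with symmetric values, close to $M$ in $C^1$. Choose $\hat G,\hat F$ close to $G,F$.

By Property 2, $S\triangleq C-\frac12\dot M$ is skew-symmetric. Approximate its entries above the diagonal to obtain a network $\hat S$ with skew-symmetric values, and copy its output through a second hidden layer. By (a), $\hat C\triangleq\frac12\dot{\hat M}+\hat S$ is realized on $\mathcal X$ with two hidden layers. It is as close to $C$ as desired, and $\dot{\hat M}-2\hat C=-2\hat S$.

(c) Here $H=0$, and $d$ and $\hat f$ are linear in $\theta$. Put $\tilde\theta\triangleq\theta^*-\hat\theta$. Since $d(\cdot,\theta^*)=0$ on $\mathcal X$,
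$$d=-\nabla_\theta d^\top\tilde\theta,\qquad\hat f=\hat f|_{\theta^*}-(\partial\hat f/\partial\theta)\tilde\theta .$$
The projection is active only outside $\Theta_i^0$, where $\tilde\theta_i^\top\hat\theta_i\le0$. Hence $\tilde\theta_i^\top\operatorname{proj}(y)\ge\tilde\theta_i^\top y$. Differentiating $V$ and using (4), (5) and (9), the terms containing $\tilde\theta$ cancel. The switching term in (9) dominates $r^\top(\hat f|_{\theta^*}-f)$. Therefore
$$\dot V\le-\alpha\|e\|^2-k_1\|r\|^2-\gamma\widetilde E^2$$
almost everywhere while the state is in $\mathcal X$.

It follows that $V\le V(0)\le\rho$, so the state never leaves $\mathcal X$. The signals $e,r,\widetilde E$ are square integrable and Lipschitz, and hence tend to zero. Then $\dot{\hat\theta}\to0$, and Lemma 3 gives $\Delta(\hat\theta(t))\to0$. The last claim follows from $\|\tilde\theta_M\|^2\le2\Gamma_MV(0)$ and the boundedness of the neurons. ∎

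Theorem 3(b) also covers frozen hidden layers, so the two theorems compare the same update law. Both activations drive the defect to zero along the reference. With Fabius networks an accurate initial inertia model stays accurate, whereas with tanh networks its variation in the direction $\xi$ is lost.

## 5 Example

Consider a planar two-link arm, the type of system simulated in [1], with
$$M(q)=\begin{bmatrix}p_1+2p_3\cos q_2&p_2+p_3\cos q_2\\p_2+p_3\cos q_2&p_2\end{bmatrix},\qquad p_3>0.$$
Let $q_d(t)=A\sin(\pi t/2)[1,1]^\top$ with $0<A\le\pi$, and let $\xi=\xi_0[1,1]^\top$. The probe is parallel to the motion, so $m$ is proportional to the inertia felt along the path:
$$m=\xi_0^2(p_1+3p_2+4p_3\cos q_2),\qquad\operatorname*{osc}_sm(q_d(s))=4\xi_0^2p_3(1-\cos A).$$
Under the hypotheses of Theorem 3(b), and since $\|\xi\|^2=2\xi_0^2$,
$$\liminf_{t\to\infty}\ \sup_s\big\|\hat M(q_d(s),\hat\theta(t))-M(q_d(s))\big\|\ge p_3(1-\cos A).$$
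This bound is independent of the depth, width and initialization of the tanh networks. The estimate $\hat c$ tends to zero along the path, although the true value is $-2\xi_0^2p_3\dot q_2\sin q_2$.

These conclusions are asymptotic. They do not conflict with the improvements reported in [1], which were observed over 50 s with positive switching gains.

## 6 Conclusions

Separate tanh networks for the inertia and centripetal-Coriolis matrices satisfy the skew-symmetry relation along a multisine only when the probed inertia estimate is constant along it. Under the stated gain conditions, the switching gain in the prediction error sets the violation that the update law tolerates. A large gain disables the penalty, and a zero gain makes the law forget the variation of the probed inertia. For shallow networks with nonparallel inertia neurons, the weights needed to reach a given defect are determined up to constants. The Fabius activation removes the obstruction while keeping the networks separate.

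No rate of forgetting has been proved, and Remark 2 suggests that it can be slow for wide networks. The analogue of Theorem 2 for deep networks and the extension of Theorem 4(c) to all-layer adaptation remain open.
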